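# On the Number of Fake Edges Needed to Anonymize a Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a publisher who anonymizes a network by adding fake edges. The attacker holds a correlated network and knows the identities of a small fraction of the users, called seeds. We ask how many fake edges it takes to hide each user among $k$, and answer the question for the Stochastic Block Model with logarithmic degrees, over all mechanisms and all attacks.

The price is $\Theta(\min\{k^2n\log n,\,n^2\})$ for every $2\le k\le n$. For $k=n^{o(1)}$, as the seed fraction tends to zero, it is asymptotically $k^2-1$ fake edges per edge common to the two networks. Without seeds it is $k-1$ per common edge, for $k=o(\log n)$. A single polynomial-time attack gives the right order for large $k$ against every mechanism. We also find the exact trade-off between true edges kept, edges published and bits of anonymity when the publisher may both add and delete.

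## 1. Introduction

Removing names from a social network does not protect its users if an attacker can align it with a public network on the same people. Cullina, Singhal, Kiyavash and Mittal [1] asked whether a network can be sanitized so that alignment fails while its communities remain recoverable. They showed that random edge subsampling sometimes achieves this. Their guarantee covers a vanishing fraction of the users, and their safe region is empty when the attacker knows every edge.

The opposite modification is to keep the true edges and add fake ones. This can protect every user against a fully informed attacker, as the complete graph shows, so the question is what it costs. One construction groups the users into classes of size $k$ and replaces each edge by a complete bipartite graph between two classes. It multiplies the number of edges by $k^2$. A cleverer publisher might hope to pay much less by letting each fake edge serve as a decoy for many true edges. We show that this is impossible.

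**Contributions.** Let $m=\Theta(n\log n)$ be the typical number of edges common to the public and sensitive networks.

- We give a polynomial-time seeded attack that works against any sparse published graph. If that graph has $Mm$ edges, then for most retained common edges, the two endpoints are confined to lists whose sizes have product $O(M)$ (Theorem 1).
- We show that $k$-anonymity costs $\Theta(\min\{k^2m,n^2\})$ fake edges. Thus $\alpha\log_2 n$ bits per user cost $n^{1+2\alpha+o(1)}$ edges for $\alpha<1/2$, and half of the bits already cost a constant fraction of all pairs (Corollary 2).
- We find the leading constant for smaller $k$. It is $(k^2-1)m$ with a small fraction of seeds and $(k-1)m$ with none (Theorems 2 and 3).
- We show that exact community recovery adds only a lower-order cost (Theorem 4).
- For releases that also delete edges, we determine the largest conditional entropy of the hidden permutation (Theorem 5). This result involves no seeds.

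To our knowledge, these are the first tight lower bounds on fake edges that hold for every mechanism.

Section 2 recalls the block model, Section 3 reviews earlier work, and Section 4 defines releases and attacks. The main results are in Section 5. Section 6 treats community recovery, Section 7 treats deletions, and Section 8 concludes.

## 2. The Stochastic Block Model

The users $[n]$ are split into a fixed number $C$ of equal communities, and $\mathcal C(u)$ is the community of $u$. In the graph $G$, pairs are adjacent independently, with probability $a\log n/n$ inside a community and $b\log n/n$ across communities. Here $a\ge b>0$ are constants.

Put $\bar a=(a+(C-1)b)/C$. Let $\omega_{ij}=a/\bar a$ if $i=j$, and $\omega_{ij}=b/\bar a$ otherwise.

## 3. Related Work

### 3.1 Network De-anonymization

Rácz and Sridhar [2] found the sharp threshold for exact matching with two communities, closing the gap left in [1]. For Erdős–Rényi graphs, Wu, Xu and Yu [3] and Ding and Du [4] found the recovery thresholds, and Du [5] studied the optimal recoverable fraction. In these works the noise is independent across edges and is not designed by a defender.

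Ameen and Hajek [6] let an adversary rewire the edges at a fraction of the vertices. Our publisher may alter every neighborhood, and fake edges may outnumber true ones by a power of $n$.

Korula and Lattanzi [7] and Yartseva and Grossglauser [8] match vertices by counting common seed neighbors. As in [7] and the experiments of [1], our seeds form a small constant fraction of the users.

### 3.2 Anonymization by Graph Modification

Hay et al. [9] proposed merging users into supernodes, and Zou, Chen and Özsu [10] proposed adding edges to create automorphisms. Our two constructions are variants of theirs, and the new point is their optimality. Takbiri et al. [11] resist seeds by adding fake vertices, which we do not allow. Bonchi, Gionis and Tassa [12] use entropy to measure the anonymity given by random perturbation.

### 3.3 Borrowed Techniques

Our attack adapts multiplicative weights for permutations [13] and weight capping [14]. Theorem 2 uses the pinning argument of Montanari [15] and the counting behind the Johnson bound. The rounding in Lemma 3 is the standard proof that the vertex cover relaxation is half-integral.

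## 4. System Model

### 4.1 Preliminaries

Logarithms are natural, $L=n\log n$, and $\mathrm{Ent}$ is Shannon entropy. We identify a graph with its edge set and write $e(\cdot)$ for its size. The notation $(u,v)\in G$ refers to *ordered* adjacent pairs. Throughout, $n$ is sufficiently large.

### 4.2 Generative Model for Correlated Graphs

As in [1], the public graph $G_1$ and the sensitive graph $G_2$ keep each edge of $G$ independently, with constant probabilities $s_1,s_2\in(0,1]$. Let
$$J=G_1\cap G_2,\qquad m=s_1s_2\bar aL/2,$$
so that $\mathbb E\,e(J)=(1+o(1))m$.

### 4.3 Attack Model

A *release* is any random graph $R$ on $[n]$. It may depend on $G_1$, $G_2$ and the communities. Its *fake edges* are $R\setminus G_2$. The publisher outputs $H=\pi(R)$ for an independent uniform permutation $\pi$.

The attacker knows the mechanism and sees $G_1$ and $H$. An *$\epsilon$-seeded* attacker also sees $(w_t,\pi(w_t))$ for $T=\lceil\epsilon n\rceil$ users $w_t$. These seeds are drawn uniformly with replacement, independently of everything else.

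An attack guesses $\pi(u)$ for each user $u$. Its *yield* is the expected number of non-seed users guessed correctly. A release is *$k$-anonymous* if every attack has yield at most $n/k$.

The *price* $F_\epsilon(k)$ is the infimum of the expected number of fake edges over releases $R\supseteq G_2$ that are $k$-anonymous against $\epsilon$-seeded attacks. The case $\epsilon=0$ means no seeds.

## 5. Conditions for Anonymity

We start with two lemmas. Both fail with probability $O(e^{-n})$, so their failure can be ignored in expectations of polynomially bounded quantities.

**Lemma 1.** *With probability $1-O(e^{-n})$, the following hold.*

*(a) $e(G)\le aL$.*

*(b) Uniformly over $z,z'\in[0,1]^n$, the sums $\sum_{(u,v)\in G_1}z_uz'_v$ and $\sum_{(u,v)\in J}z_uz'_v$ are within $o(L)$ of their means.*

*(c) For all permutations $\sigma,\sigma'$, at most $6n$ pairs $(u,v)\in G_1$ have $\sigma(u)\sigma'(v)\in G_2\setminus G_1$.*

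*(d) Every permutation maps at most $7n$ edges of $G_1$ into $G_1$, apart from edges with both endpoints fixed.*

*Proof.* Part (a) is a Chernoff bound. For (b), Bernstein's inequality and a union bound over the $4^n$ pairs of $0/1$ vectors give deviation $O(n\sqrt{\log n})$. Bilinearity extends this to the cube.

For fixed $j$, a sum of independent indicators with mean $O(\log^2n)$ exceeds $jn$ with probability at most $n^{-jn+o(n)}$. For (c), condition on $G_1$ with $e(G_1)\le aL$. There are at most $2aL$ image pairs, each arising at most twice. They lie in $G_2\setminus G_1$ independently, with probability at most $a\log n/n$. Take $j=3$ and sum over $\sigma,\sigma'$.

For (d), 3-color the unordered pairs moved by $\sigma$ so that $e$ and $\sigma(e)$ get different colors. Within one color, the events $\{e,\sigma(e)\}\subseteq G_1$ are independent. Take $j=2$ and sum over $\sigma$. At most $n/2$ further edges have their endpoints swapped. ∎

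Write $\bar z$ for the average coordinate of $z$. Since $a\ge b$, part (b) and Cauchy–Schwarz give
$$\sum_{(u,v)\in J}z_uz_v=\frac{2m}{n^2}\sum_{u,v}\omega_{\mathcal C(u)\mathcal C(v)}z_uz_v+o(L)\ \ge\ 2m\bar z^2-o(L).\tag{1}$$

For a positive integer $K$, let $\mathcal P_K$ be the set of matrices in $[0,1]^{n\times n}$ whose row and column sums are at most $K$. Such a matrix assigns candidate pseudonyms to users. Define
$$W_H(P,Q)=\sum_{(u,v)\in G_1}\ \sum_{(x,y)\in H}P_{ux}Q_{vy}.$$
This counts the uses of edges of $H$ as candidate images of edges of $G_1$. The next lemma says that decoys cannot be shared: up to a small error, the average edge of $H$ is used at most once in each direction.

**Lemma 2.** *For every $\delta>0$ there is $c>0$ such that, with probability $1-O(e^{-n})$,*
$$W_H(P,Q)\le 2e(H)+\delta KK'L$$
*simultaneously for all $K,K'$ with $KK'\le cn/\log n$, all graphs $H$ on $[n]$, and all $P\in\mathcal P_K$, $Q\in\mathcal P_{K'}$.*

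*Proof.* There are too many triples $(H,P,Q)$ for a union bound, so we first treat smaller objects and then sample. Choose $\xi\in(0,1/2)$ with $(2+5a)\xi\le\delta$, and $c$ with $\xi^3\log(1/c)\ge6+a^2$. Put $\Lambda=n/(KK'\log n)\ge1/c$.

*Step 1: patterns.* A *pattern* consists of:

- disjoint sets of users $U_i$, for $1\le i\le n/K$, each of size at most $K$;
- disjoint sets of users $V_{i'}$, for $1\le i'\le n/K'$, each of size at most $K'$;
- a set $\mathcal E$ of index pairs $(i,i')$.

Empty sets are allowed. The pattern *covers* the edges between $U_i$ and $V_{i'}$ for $(i,i')\in\mathcal E$. We claim that every pattern covers at most $|\mathcal E|+\xi^3L$ edges of $G_1$.

By Lemma 1(a), we may assume $j=|\mathcal E|\le aL$. There are at most $\Lambda L$ index pairs. So for given $K,K',j$, the number of patterns is at most
$$(n+1)^{2n}(\Lambda L)^j/j!\le e^{4L}\Lambda^j.$$
The number $N$ of edges covered by a fixed pattern is a sum of independent indicators with mean at most $ja/\Lambda$. Hence $\mathbb E\Lambda^N\le e^{a^2L}$, and
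$$\mathbb P(N>j+\xi^3L)\le e^{a^2L}\Lambda^{-j-\xi^3L}.$$
The union bound gives $e^{-2L}$ for each $(K,K',j)$, which proves the claim.

*Step 2: sampling.* Fix $G_1$ satisfying the claim and Lemma 1(a,b). The set $\mathcal P_K$ is a bipartite degree-constrained polytope, so its extreme points are $0/1$ matrices. By bilinearity we may assume that $P$ and $Q$ are $0/1$.

Draw independent sets $X,Y\subseteq[n]$ by including each element with probability $\xi/K$ and $\xi/K'$, respectively. For $x\in X$, let $U_x$ be the set of users $u$ for which $x$ is the only element of $X$ with $P_{ux}=1$. Define $V_y$ likewise from $Y$ and $Q$. Let $\mathcal E=\{(x,y)\in X\times Y:xy\in H\}$. By Chebyshev's inequality, $|X|\le n/K$ and $|Y|\le n/K'$ with probability $1-O(1/\log n)$. In that case we have a pattern.

Let $N'$ count the pairs $(u,v)\in G_1$ in $\bigcup_{\mathcal E}U_x\times V_y$. If $P_{ux}=1$, then $u\in U_x$ with probability at least $(1-\xi)\xi/K$, and similarly for $Q$. Therefore
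$$\mathbb EN'\ge\frac{(1-\xi)^2\xi^2}{KK'}W_H(P,Q),\qquad \mathbb E|\mathcal E|=\frac{2\xi^2e(H)}{KK'}.$$

An edge counted twice by $N'$ lies inside $Z=(\bigcup U_x)\cap(\bigcup V_y)$. Each user lies in $\bigcup V_y$ with probability at most $\xi$, independently of $X$. So
$$\mathbb E|Z|^2\le\xi\,\mathbb E\Big(\sum_{x\in X}\sum_uP_{ux}\Big)^2\le\xi(\xi^2n^2+\xi Kn)=(\xi^3+o(1))n^2.$$
By Lemma 1(b), $\mathbb E\,e(G_1[Z])\le(a\xi^3+o(1))L$.

When we have a pattern, $N'\le|\mathcal E|+\xi^3L+e(G_1[Z])$. Otherwise $N'\le2aL$. Taking expectations gives
$$(1-\xi)^2W_H(P,Q)\le2e(H)+(1+a+o(1))\xi KK'L.$$
Since $W_H(P,Q)\le2aKK'L$, removing the factor $(1-\xi)^2$ costs at most $4a\xi KK'L$. ∎

### 5.1 An Attack on Arbitrary Releases

**Theorem 1 (Product Law).** *For all $\epsilon,\eta\in(0,1)$ there are $c>0$ and an $\epsilon$-seeded algorithm, using $O(n^3)$ arithmetic operations, for which the following holds with probability $1-O(e^{-n})$ over $G_1$.*

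*Let $K,K'$ satisfy $KK'\le cn/\log n$. Let $R$ be any graph with $e(R)\le cKK'L$, and let $\pi$ be any permutation. The algorithm gives each user $u$ two lists $\mathcal L_u$ and $\mathcal L'_u$, of sizes at most $K$ and $K'$, such that*
$$\mathbb E\,\#\{(u,v)\in G_1\cap R:\ \pi(u)\notin\mathcal L_u\text{ and }\pi(v)\notin\mathcal L'_v\}\le\eta L.$$
*The expectation is over the seeds and the algorithm's randomness.*

*Proof.* Set
$$\gamma=\frac{\epsilon\eta}4,\qquad\theta=\lceil\gamma\log n\rceil,\qquad\zeta=\frac\eta{4a},\qquad\lambda=e^{6/(\gamma\zeta)},\qquad\delta=\frac\zeta{6\lambda}.$$
Take $c\le\delta$ small enough for Lemma 2.

*The algorithm.* Maintain weights $\mu_{ux}$, initially $1/n$, and counters $N_{ux}$, initially $0$. For a pair $(v,y)$, let
$$\square(v,y)=\{(u,x):uv\in G_1,\ xy\in H\}.$$
Write $\mu(S)$ for the total weight of a set $S$ of pairs. At any time, let
$$\mathcal A=\{(u,x):N_{ux}\ge\theta\},\qquad\mathcal B=\{(v,y):\mu(\square(v,y))\ge\lambda^{-1}\log n\}.$$

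Choose $\tau$ uniformly in $\{0,\dots,T-1\}$ and process the first $\tau$ seeds in order. Skip a seed $w$ if $(w,\pi(w))\in\mathcal B$. Otherwise do the following.

1. On $\square(w,\pi(w))$, add one to every counter and multiply every weight by $\lambda$.
2. Reduce every weight above $1/K$ to $1/K$.
3. Scale every row with sum above $1$ down to sum $1$. Then do the same for the columns.

Steps 2 and 3 only decrease weights, so $K\mu\in\mathcal P_K$ after each seed.

At the end, greedily choose a maximal $\mathcal A'\subseteq\mathcal A$ with at most $K$ pairs in each row and column. Likewise choose a maximal $\mathcal B'\subseteq\mathcal B$ with at most $K'$. The lists $\mathcal L_u$ and $\mathcal L'_u$ are row $u$ of $\mathcal A'$ and of $\mathcal B'$.

*Few edges are missed by $\mathcal A$ and $\mathcal B$.* After $t$ seeds, let $M_t$ count the pairs $(u,v)\in G_1\cap R$ with $(u,\pi(u))\notin\mathcal A$ and $(v,\pi(v))\notin\mathcal B$. For such a pair, if the next seed is $v$, then $N_{u\pi(u)}$ increases from a value below $\theta$.

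So $\sum_u\min\{N_{u\pi(u)},\theta\}$ grows by $M_t/n$ in conditional expectation. This sum never exceeds $n\theta$. Hence
$$\mathbb EM_\tau\le n^2\theta/T\le(\eta/4+o(1))L.\tag{2}$$

*The set $\mathcal A'$ is small.* Fix a run, let $\nu=\mathbf 1_{\mathcal A'}/K$, and track
$$D=\sum_{u,x}\Big(\nu_{ux}\log\frac{\nu_{ux}}{\mu_{ux}}-\nu_{ux}+\mu_{ux}\Big)\ge0.$$
Initially $D\le L+n$. Step 1 on a set $\square$ changes $D$ by $(\lambda-1)\mu(\square)-\nu(\square)\log\lambda$. The first term is below $\log n$, because the seed was not skipped.

Each operation in Steps 2 and 3 scales a set $S$ from weight $r'$ down to a weight $r\ge\nu(S)$. It changes $D$ by $r-r'+\nu(S)\log(r'/r)\le0$.

The terms $\nu(\square)$ add up to $\sum\nu_{ux}N_{ux}\ge\theta|\mathcal A'|/K$. Therefore
$$\theta\log\lambda\cdot|\mathcal A'|/K\le L+n+T\log n\le3L,$$
and so $|\mathcal A'|/K\le\zeta n/2$.

*The set $\mathcal B'$ is small.* By the definition of $\mathcal B$ and Lemma 2,
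$$|\mathcal B'|\,\lambda^{-1}\log n\le W_H(K\mu,\mathbf 1_{\mathcal B'})/K\le3\delta K'L.$$
So $|\mathcal B'|/K'\le\zeta n/2$.

*Combining the bounds.* By maximality, each pair of $\mathcal A\setminus\mathcal A'$ lies in a row or column containing $K$ pairs of $\mathcal A'$. There are at most $2|\mathcal A'|/K\le\zeta n$ such rows and columns, and each contains one true pair $(u,\pi(u))$. Thus at most $\zeta n$ users are lost in passing from $\mathcal A$ to $\mathcal A'$. The same holds for $\mathcal B$.

By Lemma 1(b), the lost users account for at most $2a\zeta L+o(L)$ further ordered pairs. With (2), the total is at most $(3\eta/4+o(1))L$. ∎

**Corollary 1 (Square-Root Law).** *For all $\epsilon,\eta\in(0,1)$ there are $B,c'>0$ such that the following holds with probability $1-O(e^{-n})$. For every $R\supseteq G_2$ with $e(R)\le c'n^2$, an $\epsilon$-seeded attack outputs lists of size at most $B\sqrt{e(R)/L}$ that miss at most $\eta n$ users in expectation.*

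*Proof.* Apply Theorem 1 with error parameter $\eta^2m/L$ and $K=K'=\lceil\sqrt{e(R)/(cL)}\rceil$. Since $e(R)=\Omega(L)$, we have $K=O(\sqrt{e(R)/L})$, and $K^2\le cn/\log n$ if $c'$ is small. Merge each user's two lists, and let $S$ be the set of missed users. By (1),
$$2m\,\mathbb E(|S|/n)^2\le\eta^2m+o(L),$$
so $\mathbb E|S|\le\eta n$. ∎

### 5.2 The Leading Constant

**Theorem 2.** *Let $R\supseteq G_2$ have at most $f$ fake edges in expectation.*

*(i) If $0<\epsilon<1/3$ and $f\le n^{1+o(1)}$, some $\epsilon$-seeded attack has yield at least*
$$(1-3\epsilon-o(1))\,\frac n{\sqrt{1+f/m}}.$$

*(ii) If $f=o(n\log^2n)$, some seedless attack has yield at least*
$$(1-o(1))\,\frac n{1+f/m}.$$

*Proof.* Split $H$ into $H_1=\pi(G_2\setminus G_1)$ and $H_0=H\setminus H_1$. Then $\mathbb E\,e(H_0)\le(1+o(1))m+f$.

(i) Let $\mathcal F_t$ consist of $G_1$, $H$ and the first $t$ seed pairs. Put $h_t=\sum_u\mathrm{Ent}(\pi(u)\mid\mathcal F_t)$ and $T_0=\lceil\epsilon n/2\rceil$.

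By Markov's inequality, $e(R)\le n^{1+o(1)}$ with high probability. For each fixed $\eta$, Corollary 1 then gives lists of size $n^{o(1)}$ from $T_0$ seeds, missing at most $(\eta+o(1))n$ users in expectation. By Fano's inequality for lists, $h_{T_0}\le(\eta+o(1))L$. Hence $h_{T_0}=o(L)$.

Let $I_t(u,v)$ be the mutual information of $\pi(u)$ and $\pi(v)$ under the posterior given $\mathcal F_t$. The next seed is uniform, so
$$h_t-h_{t+1}=\frac1n\,\mathbb E\sum_{u,v}I_t(u,v).$$
Thus some $t\in[T_0,T)$ has $\mathbb E\sum_{u,v}I_t(u,v)=o(L)$. Fix this $t$.

Let $\Delta_{uv}$ be the total variation distance between the posterior of $(\pi(u),\pi(v))$ and the product of its marginals. Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E\sum_{(u,v)\in G_1}\Delta_{uv}=o(L).\tag{3}$$

Put $\ell=\sqrt{1+f/m}$ and $K=\lceil B\ell\rceil$, where $B$ is a large constant. Define
$$\mu_{ux}=\mathbb P(\pi(u)=x\mid\mathcal F_t),\qquad g_u=\max_x\mu_{ux},\qquad\kappa_u=\min\{1/g_u,K\}.$$
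The matrix $\mu$ is an average of permutation matrices, so $P=(\kappa_u\mu_{ux})$ lies in $\mathcal P_K$. Using (3), then $J\subseteq R$, then (1),
$$\mathbb EW_H(P,P)\ge\mathbb E\sum_{(u,v)\in J}\kappa_u\kappa_v-o(K^2L)\ge2m\,\mathbb E\bar\kappa^2-o(K^2L).$$
On the other hand, Lemma 2 gives $\mathbb EW_{H_0}(P,P)\le2(m+f)+o(K^2L)$. Lemma 1(c) gives $W_{H_1}(P,P)\le K^2W_{H_1}(\mu,\mu)\le6K^2n$. Together these show that $\mathbb E\bar\kappa^2\le(1+o(1))\ell^2$.

The attack guesses the most likely value of each $\pi(u)$ given $\mathcal F_t$. Let $S$ be the set of users not among the first $t$ seeds. Since $g_u\ge1/\kappa_u-1/K$, Cauchy–Schwarz gives
$$\sum_{u\in S}g_u\ge\frac{(n-T)^2}{n\bar\kappa}-\frac nK.$$
Each user avoids the remaining seeds with probability at least $1-T/n$, independently of the guess. By Jensen's inequality, the yield is at least $((1-\epsilon)^3-1/B-o(1))\,n/\ell$. This suffices for large $B$.

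(ii) The attack draws $(\pi',J')$ from the posterior of $(\pi,J)$ given $(G_1,H)$ and outputs $\pi'$.

Let $q(e)=\mathbb P(e\in\pi(J)\mid G_1,H)$. This function is supported on $H$, and its expected total is $(1+o(1))m$. It is dominated by an average of indicators of permuted copies of $G_1$. So by Lemma 1(c), its total on $H_1$ is at most $6n$. Cauchy–Schwarz on $H_0$ now gives
$$\mathbb E\,e\big(\pi(J)\cap\pi'(J')\big)=\mathbb E\sum_eq(e)^2\ge(1-o(1))\frac{m^2}{m+f}.$$

Let $A$ be the set on which $\pi$ and $\pi'$ agree. By Lemma 1(d), the left side is at most $\mathbb E\,e(J[A])+O(n)$. For fixed $\xi>0$,
$$e(J[A])\le(1+\xi)\frac{m|A|}n+\sum_u\Big(\deg_J(u)-(1+\xi)\frac{2m}n\Big)_+.$$
The last sum has mean $o(n)$ by a Chernoff bound. The hypothesis on $f$ gives $n=o(m^2/(m+f))$. Letting $\xi\to0$, we obtain $\mathbb E|A|\ge(1-o(1))\,nm/(m+f)$. ∎

### 5.3 Matching Releases

Divide each community into *ordinary* classes of size $k$ and one *exceptional* class of size in $[k,2k)$. Consider two groups of permutations.

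- $\Gamma_2$ consists of all permutations that preserve every class.
- $\Gamma_1$ is generated by one permutation that acts as a $k$-cycle on every ordinary class, together with all permutations within exceptional classes.

Each group acts on unordered pairs of users. Let $R_i$ be the union of $G_2$ with every $\Gamma_i$-orbit of pairs that meets both $G_1$ and $G_2$.

**Theorem 3.** *Let $k\ge2$ and $k^2\log n=o(n)$. Then $R_i$ has at most $(1+o(1))(k^i-1)m$ fake edges in expectation. The release $R_1$ is $k$-anonymous without seeds, and $R_2$ is $k$-anonymous against any number of seeds.*

*Proof.* An orbit $O$ adds at most $|O|-1$ fake edges. It does so with probability at most $\mathbb E\,e(J\cap O)+(|O|\,a\log n/n)^2$. Orbits avoiding the exceptional classes have size at most $k^i$. The others have size at most $4k^2$, and together they contain $O(k\log n)$ edges of $G_2$ in expectation. The expected number of fake edges is therefore at most
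$$(k^i-1)\,\mathbb E\,e(J)+O(k^{2i}\log^2n+k^3\log n).\tag{4}$$
The error term is $o(k^iL)$.

Now condition on $G_1$. Distinct orbits are independent. On an orbit that meets $G_1$, the release is complete or empty. On any other orbit its edges are i.i.d. So the conditional law of $R_i$ is $\Gamma_i$-invariant. It follows that $(G_1,H,\pi)$ and $(G_1,H,\pi\circ\sigma)$ have the same law for every $\sigma\in\Gamma_i$.

Condition also on which users are seeds. If $\sigma$ fixes them, replacing $\pi$ by $\pi\circ\sigma$ leaves the attacker's observations unchanged. In both cases of the theorem, such permutations act transitively on the non-seed members of each class.

If a class has $j\ge1$ non-seed members, a guess for one of them is equally likely to be the pseudonym of any of them. It is therefore correct with probability at most $1/j$. Each class contributes at most $1$ to the yield, and there are at most $n/k$ classes. ∎

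A publisher who does not know $G_1$ can instead fill every orbit that meets $G_2$. This multiplies the leading cost by $1/s_1$.

**Corollary 2 (Price of Anonymity).** *Fix $0<\epsilon\le1/10$, and let $k\ge2$ be an integer.*

1. *Uniformly for $k\le n$,*
$$F_\epsilon(k)=\Theta\big(\min\{k^2n\log n,\ n^2\}\big).$$
2. *If $k=n^{o(1)}$, then*
$$(1-o(1))\big((1-3\epsilon)^2k^2-1\big)m\ \le\ F_\epsilon(k)\ \le\ (1+o(1))(k^2-1)m.$$
3. *If $k=o(\log n)$, then $F_0(k)=(1+o(1))(k-1)m$.*

*Proof.* Parts 2 and 3 combine Theorems 2 and 3. For the upper bound in part 1, use $R_2$ and (4) when $k^2\le n/\log n$. Otherwise use the complete graph, against which every attack has yield at most $1$.

For the lower bound, take a $k$-anonymous release with $f$ expected fake edges. With probability at least $1/2-o(1)$, we have $e(R)\le aL+2f$. Take $B$ and $c'$ from Corollary 1 with $\eta=1/10$. If $aL+2f>c'n^2$, then $f=\Omega(n^2)$.

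Otherwise, guessing uniformly from the lists has yield at least $n/(3B\sqrt{a+2f/L})$. Hence $k^2\le9B^2(a+2f/L)$, which gives $f=\Omega(k^2L)$ once $k^2\ge18aB^2$. Part 2 covers the remaining bounded values of $k$. ∎

## 6. Community Recovery

A publisher who knows the communities can encode them at lower-order cost. Anonymity and exact community recovery are therefore compatible at the prices above for all parameters. This includes $s_1=1$, where the safe region of [1] is empty.

**Theorem 4.** *Under the assumptions of Theorem 3, one can add $o(kL)$ edges to $R_1$ or $R_2$ so that the anonymity guarantee is unchanged and the communities are exactly recoverable from $H$ alone, with high probability.*

*Proof.* Put $q=4k^2a\log n/n=o(1)$ and $j=\lceil2\log n/\log(1/q)\rceil=o(\log n)$. In each community, fix $j$ ordinary classes and call their members *beacons*. Join every beacon to its whole community. This adds at most $jkn=o(kL)$ edges. The added graph is invariant under both groups, so the anonymity proof still applies.

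With high probability, $G$ has maximum degree $O(\log n)$. Then non-beacons have degree $o(n)$, and beacons have $o(n)$ neighbors outside their community. So beacons can be recognized by degree and grouped by their numbers of common neighbors.

Every other user is adjacent to all beacons of its own community. It is adjacent to all beacons of another community only if its class has a $G_2$-edge to each of $j$ given classes. This has probability at most $q^j\le n^{-2}$, and a union bound finishes the proof. ∎

## 7. Releases That Also Delete Edges

We now drop the requirement $R\supseteq G_2$. We measure anonymity by $\mathrm{Ent}(\pi\mid G_1,H)$, which is at most $L$.

Fix $\beta\in(0,1)$ and $\rho\in(0,1]$. Call $R$ a *$(\rho,\beta)$-release* if, with high probability,
$$e(R)\le n^{1+\beta+o(1)}\qquad\text{and}\qquad e(R\cap J)\ge(\rho-o(1))m.$$

Theorem 1 suggests that users hidden among $n^X$ and $n^{X'}$ others can keep their edge only if $X+X'\le\beta$. Accordingly, define
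$$\alpha(\rho,\beta)=\max\Big\{\mathbb EX:\ \mathbb E\big[\omega_{II'}\mathbf 1\{X+X'\le\beta\}\big]\ge\rho\Big\}.$$
The maximum is over laws of $(I,X)$ with $I$ uniform on $[C]$ and $X\in[0,1]$, and $(I',X')$ is an independent copy.

These laws form a compact set on which the constraint function is upper semicontinuous. So the maximum is attained, and $\alpha(\rho',\beta)\to\alpha(\rho,\beta)$ as $\rho'\uparrow\rho$.

**Lemma 3.** *Some optimal law has $X\in\{0,\beta/2,\beta,1\}$.*

*Proof.* Send values above $\beta$ to $1$. Draw $U$ uniformly from $[0,\beta/2)$. Send each remaining value to $0$ if it is at most $U$, to $\beta$ if it is at least $\beta-U$, and to $\beta/2$ otherwise. For every $U$, this preserves the relation $X+X'\le\beta$. On average over $U$, it does not decrease $X$. So some fixed $U$ works. ∎

**Theorem 5.** *Every $(\rho,\beta)$-release satisfies*
$$\mathrm{Ent}(\pi\mid G_1,H)\le(\alpha(\rho,\beta)+o(1))\,n\log n,$$
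*and some $(\rho,\beta)$-release attains this bound.*

*Proof.* *Construction.* Assign exponents $X_u$ to users in the proportions given by Lemma 3. Split the users of each community and exponent into classes of size $\Theta(n^{X_u})$. Join two classes, possibly equal, completely if their exponents sum to at most $\beta$ and $G_2$ has an edge between them. Publish nothing else.

Then $e(R)=O(n^\beta e(G_2))$, and Lemma 1(b) gives the required share of $J$. The graph $R$ is invariant under the group $\Gamma$ of class-preserving permutations. As in Theorem 3, so is the posterior of $\pi$. Its entropy is therefore at least $\log|\Gamma|=\sum_uX_u\log n-O(n)$.

*Upper bound.* Fix small $\epsilon,\eta>0$ and $\xi=\beta/r$, where $r$ is an integer large enough that $\beta+2\xi<1$. Reveal $T$ seeds, which lowers the entropy by at most $T\log n$. For $i=0,\dots,r+1$, run Theorem 1 with
$$K=\lceil n^{i\xi}\rceil,\qquad K'=\lceil n^{\beta+\xi-i\xi}\rceil.$$
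Its hypotheses hold with high probability. Say that the resulting lists have *exponents* $i\xi$ and $\beta+\xi-i\xi$.

We add one more list, of exponent $\beta+2\xi$. Call a user *light* if its degree in $R$ is at most $n^{\beta+\xi}$. The extra list of $u$ contains the $H$-neighbors of $\pi(w)$ for every light seed $w$ adjacent to $u$ in $G_1$. With high probability all these lists have size at most $n^{\beta+2\xi}$; discard any that is larger.

With high probability only $o(n)$ users are not light, and they meet $o(L)$ edges of $G_1$. A user with at least $\eta\log n$ light neighbors in $G_1\cap R$ has a seed among them with probability at least $1-n^{-\epsilon\eta}$. So the extra list misses $\pi(u)$ for at most $(\eta+o(1))L$ pairs $(u,v)\in G_1\cap R$, in expectation.

Let $X_u$ be the least exponent of a list of $u$ containing $\pi(u)$, or $1$ if there is none. Describing each $\pi(u)$ by a list and a position in it gives
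$$\mathrm{Ent}(\pi\mid G_1,H)\le(\epsilon+\mathbb E\bar X+o(1))L.\tag{5}$$

Call $(u,v)\in J\cap R$ *bad* if it is counted in one of the applications of Theorem 1, or if an extra list misses either endpoint. The expected number of bad pairs is at most $(r+4+o(1))\eta L$.

Every other pair in $J\cap R$ satisfies $X_u+X_v\le\beta+2\xi$. Indeed, both exponents are at most $\beta+2\xi$, which settles the case $X_u=0$. If $X_u=(i+1)\xi$ with $0\le i\le r+1$, then run $i$ gives $X_v\le\beta+\xi-i\xi$.

By Markov's inequality, with probability $1-O(r\sqrt\eta)$ there are at most $\sqrt\eta L$ bad pairs. In that case, apply Lemma 1(b) to the boundedly many level sets of $X_u$. It shows that the empirical law of $(\mathcal C(u),(X_u-2\xi)_+)$ is feasible with $\rho$ replaced by $\rho-O(\sqrt\eta)$. Hence
$$\mathbb E\bar X\le\alpha(\rho-O(\sqrt\eta),\beta)+2\xi+O(r\sqrt\eta)+o(1).$$
Insert this in (5). Let $n\to\infty$, then $\eta\to0$, and finally $\xi,\epsilon\to0$. ∎

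**Corollary 3.** *We always have $\alpha(1,\beta)=\beta/2$. If $a=b$, then*
$$1-\alpha(\rho,\beta)=\min\big\{(1-\beta/2)\sqrt\rho,\ \psi\big\},\qquad\psi=\begin{cases}\sqrt{\rho(1-\beta^2)}&\text{if }\rho\le1-\beta^2,\\ 1-\beta\sqrt{1-\rho}&\text{otherwise.}\end{cases}$$

*Proof.* If $\rho=1$, then $X+X'\le\beta$ almost surely, so $X\equiv\beta/2$ is optimal.

For $a=b$, let $x_0,x_1,x_2$ be the masses at $0,\beta/2,\beta$. The constraint is $(x_0+x_1)^2+2x_0x_2\ge\rho$. Moving in the direction $(1,-2,1)$ preserves the total mass and the mean, and the constraint function is convex along this direction. So we may assume that $x_0x_2=0$ or $x_1=0$.

In the first case, the least value of $1-\mathbb EX$ is $(1-\beta/2)\sqrt\rho$. In the second, put $z=x_0+x_2$. The least value is
$$\min_{\sqrt\rho\le z\le1}\big(z-\beta\sqrt{z^2-\rho}\big)=\psi.\qquad∎$$

For $a=b$, the best release changes form at $\beta=4/5$. Up to that value, it is optimal to give the same anonymity to all users who keep edges. Above it, and for small $\rho$, it is strictly better to leave some users unprotected so that their neighbors can hide among $n^\beta$ others.

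## 8. Conclusion

Fake edges in a sparse release cannot be shared among true edges. As a result, two classical symmetry constructions are optimal among all mechanisms that only add edges. In the ranges of Corollary 2, cyclic symmetry is optimal without seeds, and classes of interchangeable users are optimal with them. A small fraction of known users raises the cost per common edge from $k-1$ to about $k^2-1$.

Three questions remain open. We have not found the leading constant of $F_\epsilon(k)$ when $k$ is a power of $n$. We have not determined $F_0(k)$ beyond $k=o(\log n)$. Finally, we do not know whether the square-root law holds with only $n^{1-\Omega(1)}$ seeds.
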